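# How Much Rank Does a Gradient Projection Need? A Sharp Law for Linearized Fine-Tuning at Every Granularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Various-grained low-rank projection (VLoRP) reshapes a gradient into $N$ rows and multiplies every row by the same random matrix with $r$ columns. Its existing guarantees do not say how large $r$ must be for a given data set. We study this question, at every granularity, for models that are linear in the weight update.

Let $\rho$ be the largest ratio between the dimension of a subspace of the span of the example gradients and the dimension of its column space. If the example gradients are linearly independent, the least rank $r_*$ at which a frozen Gaussian projection can fit all labels satisfies

$$\rho\le r_*,\qquad \binom{r_*+r_*/\rho-1}{r_*}\le N .$$

In particular, $r_*\le\rho\,(1+\log_{1+\rho}N)$. The binomial inequality is attained for every pair of positive integers $(r_*,r_*/\rho)$. Its proof rests on a common generalization of Lovász's form of the Kruskal–Katona theorem and Atkinson's bound for spaces of singular matrices. The law also determines the rank needed by a trained adapter, up to a logarithmic factor that cannot be removed.

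For ridge-regularized fitting there is no logarithmic gap. At every rank, including one, the expected effective degrees of freedom are within a factor $12$ of an explicit minimum cut.

## 1 Introduction

Gradients and optimizer states take up much of the memory used to fine-tune a large language model. Low-rank gradient projection reduces this cost by storing $GP$ in place of a gradient $G\in\mathbb R^{n\times m}$, where $P$ has few columns (Hao et al., 2024; Zhao et al., 2024).

Wang et al. (2025) added a second design choice. Their method, VLoRP, first reshapes $G$ into $N=nc$ rows of length $b=m/c$, and then applies a projection of rank $r$. The memory cost is governed by the budget $\mathcal M=cr$. In most of their experiments the best use of a budget was the finest granularity, with $r=1$.

This raises the question of how far granularity can replace rank. Their variance formula, $(m+c)\|G\|^2/\mathcal M$, hardly distinguishes configurations with the same budget. Their convergence theorem for a fixed projection assumes that $P$ annihilates no nonzero gradient along the trajectory. Whether this can be guaranteed depends on the rank, the granularity and the data together.

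There is an obvious necessary condition. If some gradients have all their columns in an $e$-dimensional space, their projections lie in a space of dimension $re$. So no more than $re$ of them can remain independent. We call the least real rank allowed by all such counts the **density** of the task. Counting is not sufficient, because all $N$ rows share one projection. We find the exact worst-case gap between counting and fitting.

Our contributions, all for linearized models, are as follows. (i) We prove a sharp inequality between the density, the number of rows and the rank needed by a frozen projection (Theorem 3.2). (ii) We extend it to trained projections, which gives a bound on the rank of LoRA that is tight for each data set up to a logarithmic factor (Theorem 3.4). (iii) We determine the effective degrees of freedom of the projected model up to a universal constant, and use this to compare granularities at equal memory (Theorem 4.1 and Proposition 4.2). (iv) We show that, after the best rescaling of the rows, the density also determines the second moment of the projected gradient on the task (Theorem 4.3).

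## 2 Background

**Various-Grained Projection.** Fix a granularity and write all matrices in their reshaped form, of size $N\times b$. VLoRP draws $P\in\mathbb R^{b\times r}$ with independent $\mathcal N(0,1/r)$ entries and estimates $G$ by $GPP^\top$. While $P$ is frozen, SGD and any optimizer run inside the subspace produce updates of the form $\Delta=ZP^\top$, with $Z\in\mathbb R^{N\times r}$.

**Linearized Fine-Tuning.** Let $A_1,\dots,A_D\in\mathbb R^{N\times b}$ be the gradients of $D\ge1$ scalar outputs at the pretrained weights. In the linearized model, an update $\Delta$ changes the outputs by

$$\Phi(\Delta)=(\langle A_i,\Delta\rangle)_{i\le D}.$$

This is a standard model of fine-tuning (Malladi et al., 2023; Jang et al., 2024). We say that $\Delta$ *fits* $y\in\mathbb R^D$ if $\Phi(\Delta)=y$. The *task* is the space $\mathcal V=\operatorname{span}\{A_i\}$. Unless stated otherwise, the $A_i$ are linearly independent, so unrestricted fine-tuning fits every $y$.

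Several layers with separate projections are covered by placing their gradients in one block-diagonal matrix. Then $N$ is the total number of rows.

Notation is collected in Appendix A, and further related work is discussed in Appendix C.

## 3 The Rank Required at Each Granularity

Section 3.1 turns the fitting problem into a question about a space of matrices. Section 3.2 states the sharp law and the inequality behind it. Section 3.3 treats projections that are chosen after seeing the labels. Proofs are in Appendix B.

### 3.1 Viewing a Task as a Space of Matrices

**Observation 3.1.** *For a fixed $P$, the following are equivalent.*

1. *Every $y$ is fitted by some update $ZP^\top$.*
2. *No nonzero $X\in\mathcal V$ satisfies $XP=0$.*
3. *No nonzero gradient of a loss $\frac12\|\Phi(\Delta)-y\|^2$ is annihilated by $P$.*

Indeed, the adjoint of $Z\mapsto\Phi(ZP^\top)$ is $x\mapsto(\sum_i x_iA_i)P$, and the gradients in item 3 range over all of $\mathcal V$. Item 3 is the assumption of Wang et al. (2025), required here at all weights.

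Let $r_*=r_*(\mathcal V)$ be the least $r$ for which some $P\in\mathbb R^{b\times r}$ has these properties. Item 2 says that a minor, polynomial in $P$, is nonzero. Hence a Gaussian projection succeeds almost surely when $r\ge r_*$. Every projection fails when $r<r_*$.

For a space $\mathcal U$ of matrices, let $\operatorname{col}\mathcal U$ be the span of all columns of its elements. The **density** of the task is

$$\rho=\rho(\mathcal V)=\max_{0\ne\mathcal U\subseteq\mathcal V}\frac{\dim\mathcal U}{\dim\operatorname{col}\mathcal U}.$$

### 3.2 A Sharp Law for Frozen Projections

For real $x$, write $\binom xk=x(x-1)\cdots(x-k+1)/k!$.

**Theorem 3.2.** *Every task $\mathcal V\subseteq\mathbb R^{N\times b}$ satisfies*

$$\rho\le r_*\qquad\text{and}\qquad\binom{r_*+r_*/\rho-1}{r_*}\le N. \tag{1}$$

*Consequently,*

$$r_*\le\rho\left(1+\frac{\ln N}{\ln(1+\rho)}\right),\qquad\text{and}\qquad r_*\le\frac{\ln N}{\ln(1/\rho)}\ \text{ if }\rho<1. \tag{2}$$

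*For all integers $k,g\ge1$ there is a task with $b=k+g-1$, $N=\binom{k+g-1}{k}$, $\rho=k/g$ and $r_*=k$. It attains equality in the binomial inequality.*

For example, if $N=4096$ and $\rho\ge63$, then $\rho\le r_*\le3\rho$.

The theorem also shows how far granularity can replace rank. A fixed rank $r$ suffices once $\rho<N^{-1/(r+1)}$. No bound on $\rho$ alone suffices: taking $k=r+1$ and $g\to\infty$ gives tasks of arbitrarily small density that rank $r$ cannot fit.

The main step is the following inequality.

**Lemma 3.3 (Shadow inequality).** *Let $r\ge1$, and let $X:(\mathbb R^b)^r\to\mathbb R^{N\times b}$ be a nonzero polynomial map such that*

$$X(p_1,\dots,p_r)\,p_i=0\qquad\text{for all }p_1,\dots,p_r\text{ and all }i\le r.$$

*Let $\mathcal W$ be the span of its values. Then $\dim\mathcal W=\binom xr$ for a real number $x\ge r+1$, and*

$$\dim\operatorname{col}\mathcal W\le\binom x{r+1}.$$

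The case $r=1$ is, in dual form, a bound of Atkinson (1983); see de Seguins Pazzis (2015).

The lemma also contains Lovász's (1979) form of the Kruskal–Katona theorem. Given a family of $(r+1)$-subsets of $\{1,\dots,b\}$, let $X(p_1,\dots,p_r)w$ list the corresponding minors of $[p_1,\dots,p_r,w]$. Then $\dim\operatorname{col}\mathcal W$ is the size of the family, and $\dim\mathcal W$ is the size of its shadow.

### 3.3 Trained Projections

LoRA (Hu et al., 2022) trains both factors of $ZP^\top$, and GaLore chooses $P$ from a gradient. To cover every way of choosing $P$, let $r^\sharp$ be the least $r$ such that every $y$ is fitted by some update of rank at most $r$. Define the two-sided density

$$\rho^\sharp=\max_{0\ne\mathcal U\subseteq\mathcal V}\frac{\dim\mathcal U}{\dim\operatorname{col}\mathcal U+\dim\operatorname{row}\mathcal U}.$$

**Theorem 3.4.** *Every task satisfies*

$$\rho^\sharp\le r^\sharp\le2\rho^\sharp\left(1+\frac{\ln(N+b)}{\ln(1+\rho^\sharp)}\right).$$

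*If $r<\rho^\sharp$, the labels fitted by updates of rank at most $r$ form a set of measure zero.*

*For $k\ge g\ge3$ and $k>48$, the extremal task of Theorem 3.2 has $\rho^\sharp\le k/g$ and $r^\sharp>k/2$. It attains the upper bound up to a universal constant.*

Guarantees that use only the number of outputs give rank of order $\sqrt D$ (Jang et al., 2024). One always has $\rho^\sharp\le\sqrt D/2$, because $\dim\mathcal U\le\dim\operatorname{col}\mathcal U\cdot\dim\operatorname{row}\mathcal U$. Theorem 3.4 identifies, up to its logarithmic factor, the data sets for which less rank is enough.

## 4 Approximate Fitting and Optimization

Exact thresholds can change under small perturbations of the data. We now give a counterpart that is stable under perturbation, and then turn to optimization.

Call a random $P\in\mathbb R^{b\times r}$ **admissible** if

$$\mathbb E\,PP^\top=I,\qquad \operatorname{Var}\langle S,PP^\top\rangle\le\tfrac2r\|S\|^2\quad\text{for every }S\in\mathbb R^{b\times b}.$$

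The Gaussian projection is admissible. For a positive semidefinite $N\times N$ matrix $T$, define the kernels

$$K[T]_{ij}=\langle A_i,TA_j\rangle,\qquad K_P[T]_{ij}=\langle A_iP,TA_jP\rangle,$$

and put $K=K[I]$ and $K_P=K_P[I]$.

**Effective Degrees of Freedom.** Fix $\lambda>0$. Minimizing $\|\Phi(ZP^\top)-y\|^2+\lambda\|Z\|^2$ gives the predictions $H_Py$, where $H_P=K_P(\lambda I+K_P)^{-1}$. Without projection the corresponding matrix is $H=K(\lambda I+K)^{-1}$. The effective degrees of freedom of a kernel are

$$\operatorname{df}(K)=\operatorname{tr}K(\lambda I+K)^{-1}.$$

For $q>0$, define

$$\operatorname{cut}(q)=\min_{E\subseteq\mathbb R^N}\Big\{q\dim E+\operatorname{df}\big(K[I-\Pi_E]\big)\Big\},$$

where $E$ ranges over subspaces. A cut pays $q$ for each direction it removes, and then pays for what can still be learned without those directions.

**Theorem 4.1.** *Let the $A_i$ be arbitrary, let $\lambda>0$, and let $P$ be admissible with $r\ge1$ columns. Then*

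$$\tfrac1{12}\operatorname{cut}(r)\le\mathbb E\operatorname{df}(K_P)\le\operatorname{cut}(r).$$

*Moreover, for every $\varepsilon>0$,*

$$\mathbb E\operatorname{df}(K_P)\ge\frac{\operatorname{cut}(\varepsilon^3r/2)}{(1+\varepsilon)^3}. \tag{3}$$

*If $\operatorname{cut}(\varepsilon^3r/2)\ge(1-\delta)\operatorname{df}(K)$ for some $\delta\in[0,1]$, then $\mathbb E\|H_P-H\|^2\le(\delta+3\varepsilon)\operatorname{df}(K)$.*

Thus even rank one approximates unprojected ridge regression, provided that no cut is much cheaper than the trivial one.

**Finer vs. Coarser Granularity.** Refining by a factor $a$ that divides $b$ splits each row into $a$ rows. Primes denote quantities after refinement. Rank $r/a$ after refinement uses the same memory as rank $r$ before it.

**Proposition 4.2.**

1. *We have $r_*\le ar_*'$. If $a^2$ divides $b$ and $N\ge a$, some task has $ar_*'=a^2r_*$.*
2. *Suppose $a$ divides $r$. Let $P$ be Gaussian of rank $r$, and let $P'$ be Gaussian of rank $r/a$ at the finer granularity. Then $\mathbb E\operatorname{df}(K'_{P'})\le12\,\mathbb E\operatorname{df}(K_P)$.*
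3. *Suppose $r$ divides $b$. Apply a uniformly random signed permutation to the columns, refine by the factor $r$, and project with one vector of signs. The expected degrees of freedom are then within a factor $12$ of those of the Gaussian projection of rank $r$.*

Refinement therefore never lowers the memory needed for exact fitting, and can raise it by a factor $a^2$. After a random shuffle of the columns, rank one keeps a constant fraction of the degrees of freedom on every data set.

**Convergence Analysis.** For $T\succ0$, let

$$Y_T=K[T]^{-1/2}K_P[T]K[T]^{-1/2},\qquad\omega(T)=\|\mathbb E\,Y_T^2\|_{\rm op}.$$

Thus $\omega(I)$ is the largest value of $\mathbb E\|\Pi_{\mathcal V}(GPP^\top)\|^2$ over unit $G\in\mathcal V$. It ignores projection noise that leaves the outputs unchanged. For Gaussian $P$ and $\mathcal V=\mathbb R^{N\times b}$, it equals $1+(m+c)/\mathcal M$, as computed by Wang et al. (2025).

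**Theorem 4.3.** *Let $P$ be admissible.*

1. *We have $\max\{1,\rho/r\}\le\inf_{T\succ0}\omega(T)\le1+2\rho/r$.*
2. *Let $\mathcal L=\ell\circ\Phi$, where $\ell$ is $\alpha$-strongly convex and $\beta$-smooth. Fix $T\succ0$, and let $\kappa$ be the condition number of $K[T]$. With independent copies $P_t$ of $P$, run*
$$\Delta_{t+1}=\Delta_t-\eta\,T\,\nabla\mathcal L(\Delta_t)P_tP_t^\top,\qquad\eta=\frac1{\beta\,\omega(T)\|K[T]\|_{\rm op}}.$$
*Then*
$$\mathbb E\,\mathcal L(\Delta_t)-\min\mathcal L\le\Big(1-\frac{\alpha}{\beta\kappa\,\omega(T)}\Big)^t\big(\mathcal L(\Delta_0)-\min\mathcal L\big).$$
3. *For every $s>\rho$ there is a $T\succ0$ such that a Gaussian $P$ satisfies $K_P[T]\succeq\frac12K[T]$ with probability at least $1-De^{-r/(16s+2)}$.*

Items 1 and 3 are existence statements. We do not claim that $T$ is cheap to store, or that $K[T]$ is as well conditioned as $K$.

## 5 Extremal Tasks

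**Exterior Tasks.** Let $b=k+g-1$. For $h\in\Lambda^g\mathbb R^b$, let $X_h$ be the contraction map $p\mapsto\iota_ph\in\Lambda^{g-1}\mathbb R^b$. The space of these matrices gives equality in Theorem 3.2.

For an integer $\rho\ge1$ and $k=\rho g$, the number of rows is at most $\binom{k+g}{g}\le(e(1+\rho))^g$. Padding with zero rows shows that the first bound in (2) is tight up to a universal constant for every integer $\rho\ge1$ and every $N$, when $b$ is large enough.

**Two-Layer Networks.** The gap also occurs in an ordinary network with no reshaping. Consider $x\mapsto\sum_{i\le N}\langle w_i,x\rangle^g$ on $\mathbb R^b$, with $N=\binom{b+g-2}{g-1}$ generic hidden units and $D=\binom{b+g-1}{g}$ generic inputs. Appendix B.3 shows that its task has

$$\rho=\frac{b+g-1}{g},\qquad r_*=b.$$

For $g=b$, counting allows rank two, but the linearized network needs full rank $b\ge\log_4N$.

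## 6 Conclusion

For linearized models, the density of the task determines the rank of a frozen projection up to the sharp gap (1). A two-sided density plays the same role for trained projections, and a minimum cut determines the effective degrees of freedom up to a constant.

These results do not describe adaptive optimizers or nonlinear feature learning. In particular, Proposition 4.2 does not contradict the experiments of Wang et al. (2025), which resample the projection and use an adaptive optimizer. It shows that, in the linearized model, the advantage they observed cannot come from a lower memory threshold for fitting.

## Impact Statement

This work is theoretical. It may help in choosing projection sizes for memory-limited training.

## A Notations

| Symbol | Meaning |
|---|---|
| $N,\ b,\ r$ | Number of reshaped rows, row length, projection rank |
| $A_i,\ D,\ \mathcal V$ | Example gradients, their number, their span |
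| $\rho,\ \rho^\sharp$ | One-sided and two-sided density |
| $r_*,\ r^\sharp$ | Rank needed by a frozen and by a trained projection |
| $\Pi_E$ | Orthogonal projector onto $E$ |
| $\lVert\cdot\rVert,\ \langle\cdot,\cdot\rangle$ | Frobenius norm and inner product |
| $\lVert\cdot\rVert_{\rm op}$ | Operator norm |

## B Proof of Theorems

### B.1 Proof of Lemma 3.3

Define $f_r:[0,\infty)\to[0,\infty)$ by $f_r=0$ on $[0,1]$ and

$$f_r\left(\binom xr\right)=\binom x{r+1}\qquad(x\ge r).$$

For $d=\binom xr>1$ we have $f_r(d)=d(x-r)/(r+1)$. Therefore

$$f_r'(d)=\frac1{r+1}\left(x-r+\Big(\sum_{i=0}^{r-1}\frac1{x-i}\Big)^{-1}\right).$$

This is positive and increasing in $x$. Since $f_r$ is continuous at $1$, it is nondecreasing and convex on $[0,\infty)$.

Put $d=\dim\mathcal W$ and $e=\dim\operatorname{col}\mathcal W$. We prove that $d\ge r+1$ and $e\le f_r(d)$, by induction on $r$ and, for fixed $r$, on $d$.

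**Fixing one vector.** Choose $v$ such that $X(v,p_2,\dots,p_r)$ is not identically zero. Let $\mathcal W_1$ be the span of its values, and put

$$E=\operatorname{col}\mathcal W_1,\qquad d_1=\dim\mathcal W_1\ge1,\qquad e_1=\dim E\ge1.$$

For any $w$, differentiate the identity $X(v+tw,p_2,\dots,p_r)(v+tw)=0$ at $t=0$. This gives

$$X(v,p_2,\dots,p_r)\,w=-\dot Xv,$$

where the derivative $\dot X$ lies in $\mathcal W$. Hence $E\subseteq\mathcal Wv$. The linear map $Y\mapsto Yv$ on $\mathcal W$ vanishes on $\mathcal W_1$, so

$$e_1\le d-d_1. \tag{4}$$

If $r\ge2$, the map $X(v,\cdot)$ satisfies the hypothesis with $r-1$ vectors. By induction,

$$d_1\ge r,\qquad e_1\le f_{r-1}(d_1). \tag{5}$$

The inequality $d_1\ge r$ also holds for $r=1$. So (4) gives $d\ge r+1$, and $d=\binom xr$ with $x\ge r+1$.

**Removing its column space.** The map $(I-\Pi_E)X$ is polynomial and annihilates $p_1,\dots,p_r$. Its values span $(I-\Pi_E)\mathcal W$. This space has dimension at most $d-d_1$, and its column space has dimension $e-e_1$. By induction on $d$, or trivially if the map is zero,

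$$e-e_1\le f_r(d-d_1). \tag{6}$$

**Combining the bounds.** Let $u=\binom{x-1}r$, so that $d-u=\binom{x-1}{r-1}$. If $d-d_1\le u$, then (4) and (6) give

$$e\le f_r(u)+u=\binom{x-1}{r+1}+\binom{x-1}r=\binom x{r+1}.$$

This case always applies when $r=1$, because then $u=d-1$.

Otherwise $r\ge2$ and $0\le d_1\le d-u$. By (5) and (6), $e\le\varphi(d_1)$, where

$$\varphi(t)=f_r(d-t)+f_{r-1}(t).$$

The function $\varphi$ is convex on $[0,d-u]$. Its values at the endpoints are

$$\varphi(0)=\binom x{r+1},\qquad\varphi(d-u)=\binom{x-1}{r+1}+\binom{x-1}r=\binom x{r+1}.$$

Hence $e\le\binom x{r+1}$. ∎

### B.2 Proof of the Inequalities in Theorem 3.2

**Lower bound.** If $X\mapsto XP$ is injective on $\mathcal V$, it embeds each $\mathcal U\subseteq\mathcal V$ into $(\operatorname{col}\mathcal U)^r$. Thus $\rho\le r_*$.

**Binomial inequality.** If $r_*=1$, the claim is $1/\rho\le N$, which follows from $\rho\ge D/N$.

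Suppose $r=r_*-1\ge1$. For every $P\in\mathbb R^{b\times r}$, the map $X\mapsto XP$ on $\mathcal V$ has rank less than $D$. Its rank over the field of rational functions in $P$ is therefore also less than $D$. Take a nonzero kernel vector over that field and clear denominators. This gives a nonzero polynomial map $P\mapsto X(P)\in\mathcal V$ with $X(P)P=0$.

Let $\mathcal W\subseteq\mathcal V$ and $x$ be as in Lemma 3.3. Write $\dim\operatorname{col}\mathcal W=\binom z{r+1}$ with real $z\ge r+1$. The lemma gives $z\le x$, so

$$\rho\ge\frac{\binom xr}{\binom z{r+1}}\ge\frac{\binom zr}{\binom z{r+1}}=\frac{r+1}{z-r}.$$

Thus $z\ge r_*+r_*/\rho-1\ge r_*$. Since $\binom{\cdot}{r_*}$ is increasing on $[r_*,\infty)$ and $\binom z{r_*}\le N$, we obtain (1).

**Consequences.** Put $\gamma=r_*/\rho\ge1$. The binomial coefficient in (1) equals $\prod_{i=1}^{r_*}(1+(\gamma-1)/i)$. Using $\ln(1+t)\ge t/(1+t)$,

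$$\ln N\ge(\gamma-1)\sum_{i=1}^{r_*}\frac1{i+\gamma-1}\ge(\gamma-1)\ln\frac{r_*+\gamma}{\gamma}=(\gamma-1)\ln(1+\rho).$$

This is the first bound in (2). Each factor of the product is at least $1+(\gamma-1)/r_*\ge1/\rho$, which gives the second. ∎

### B.3 Sharpness, and the Examples of Section 5

Let $\mathcal F_g$ be either $\Lambda^g\mathbb R^b$ or the space of homogeneous polynomials of degree $g$ in $b$ variables. In the second case, declare the monomials $z^\nu/\sqrt{\nu!}$ orthonormal. Let $a_j:\mathcal F_g\to\mathcal F_{g-1}$ be contraction with the $j$th basis vector in the first case, and $\partial/\partial z_j$ in the second. Evaluation on basis elements gives

$$\sum_ja_j^\top a_j=gI,\qquad\sum_ja_ja_j^\top=\tau I,$$

where $\tau=b-g+1$ in the exterior case and $\tau=b+g-1$ in the polynomial case.

Let $\mathcal V$ consist of the matrices $X_h=[a_1h,\dots,a_bh]$ for $h\in\mathcal F_g$. By the first identity, $h\mapsto X_h$ is injective. If a subspace $\mathcal U\subseteq\mathcal F_g$ has column space $E$, then

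$$g\dim\mathcal U=\sum_j\|\Pi_Ea_j\Pi_{\mathcal U}\|^2\le\sum_j\|\Pi_Ea_j\|^2=\tau\dim E.$$

Taking traces in the two identities gives $\dim\mathcal F_g/\dim\mathcal F_{g-1}=\tau/g$. Hence $\rho=\tau/g$.

**Exterior case.** In an orthonormal basis adapted to the range of $P$, one sees that $X_hP=0$ exactly when $h\in\Lambda^g((\operatorname{range}P)^\perp)$. So $r_*=b-g+1$. With $b=k+g-1$ we get $r_*=k$, $\rho=k/g$ and $N=\binom b{g-1}=\binom{k+g-1}k$. This completes the proof of Theorem 3.2.

**Polynomial case.** If $x\ne0$ is orthogonal to the range of $P$, then $h(z)=\langle x,z\rangle^g$ satisfies $X_hP=0$. So $r_*=b$.

For the network in Section 5, the gradient at an input $x$ is the map $p\mapsto(\partial_ph(w_i))_{i\le N}$, with this same $h$. For generic inputs, these $D$ polynomials form a basis of $\mathcal F_g$. For generic weights, evaluation at the $w_i$ is an isomorphism $\mathcal F_{g-1}\to\mathbb R^N$. The network's task is therefore $\mathcal V$ multiplied on the left by an invertible matrix. This changes neither $\rho$ nor $r_*$. ∎

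### B.4 Proof of Theorem 3.4

Let $\mathcal V^\sharp=\{\operatorname{diag}(X,X^\top):X\in\mathcal V\}$. It has $N+b$ rows and density $\rho^\sharp$. Put $r_0=r_*(\mathcal V^\sharp)$.

The derivative of $(Q,P)\mapsto\Phi(QP^\top)$ is

$$(Z,Z')\mapsto\Phi(ZP^\top+QZ'^\top). \tag{7}$$

It is onto exactly when no nonzero $X\in\mathcal V$ satisfies both $XP=0$ and $X^\top Q=0$. This is item 2 of Observation 3.1 for $\mathcal V^\sharp$, with $P$ stacked on $Q$.

If $r<r_0$, the derivative is nowhere onto. By Sard's theorem, the labels fitted at rank at most $r$ have measure zero. If $r=r_0$, the map (7) is onto for some $(Q,P)$, and each update appearing in it has rank at most $2r_0$. Hence $r_0\le r^\sharp\le2r_0$. Theorem 3.2, applied to $\mathcal V^\sharp$, gives the stated bounds.

Now take the exterior task with $k\ge g\ge3$ and $k>48$. Here $b\le N$ and $D/N=k/g$, so $k/(2g)\le\rho^\sharp\le k/g$.

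Let $r=\lfloor k/2\rfloor$. The solutions of $XP=0$ form a space of dimension at least

$$\binom{\lceil k/2\rceil+g-1}{g}\ge\binom{\lceil k/2\rceil+g-1}{3}\ge\frac{k^3}{48}>k^2.$$

The equation $X^\top Q=0$ imposes at most $rb\le k^2$ further conditions. Thus $r^\sharp\ge r_0>k/2$.

Finally, $\ln(N+b)\le\ln2+g\ln(e(1+k/g))$. So the upper bound in the theorem is $O(k)$ for this task. ∎

### B.5 Two Lemmas on Rescaled Kernels

Let $F_j\in\mathbb R^{D\times N}$ have the $j$th column of $A_i$ as its $i$th row. Then

$$K[T]=\sum_jF_jTF_j^\top,\qquad K_P[T]=\sum_{j,l}(PP^\top)_{jl}F_jTF_l^\top.$$

Both are linear in $T$, and positive semidefinite when $T$ is. So both are monotone in $T$.

The first lemma is a regularized form of operator scaling (Forster, 2002; Gurvits, 2004; Garg et al., 2020). We include a proof.

**Lemma B.1.** *Let $s>0$. Suppose either that $\lambda>0$, or that $\lambda=0$, the $A_i$ are independent and $s>\rho$. There is a $T$ with $0\prec T\preceq I$ such that the matrices $B_j=(\lambda I+K[T])^{-1/2}F_jT^{1/2}$ satisfy*

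$$\sum_jB_j^\top B_j=s(I-T).$$

*Proof.* For $T\succ0$, let

$$\Psi(T)=\ln\det(\lambda I+K[T])-s\ln\det T+s\operatorname{tr}T.$$

At a minimizer,

$$\sum_jF_j^\top(\lambda I+K[T])^{-1}F_j=sT^{-1}-sI.$$

Multiplying on both sides by $T^{1/2}$ gives the identity. Its left side is positive semidefinite, so $T\preceq I$.

It remains to show that $\Psi\to\infty$ when an eigenvalue of $T$ tends to $0$ or $\infty$. For $\lambda>0$ this is clear, since the first term is at least $D\ln\lambda$.

Let $\lambda=0$. Write $T=\sum_it_iu_iu_i^\top$ with $t_1\le\dots\le t_N$ and orthonormal $u_i$. Put $\phi_{ij}=F_ju_i\in\mathbb R^D$, so that $K[T]=\sum_{i,j}t_i\phi_{ij}\phi_{ij}^\top$. For a set $J$ of $D$ index pairs, let $n_i(J)$ count the pairs with first index $i$. Call $J$ *good* if

$$n_1(J)+\dots+n_h(J)\le\rho h\qquad\text{for all }h\le N.$$

The orthogonal complement of $\{\phi_{ij}:i>h\}$ corresponds to those $X\in\mathcal V$ whose columns lie in $\operatorname{span}(u_1,\dots,u_h)$. Its dimension is at most $\rho h$. Choosing a basis greedily, from $i=N$ down to $i=1$, therefore gives a good $J$ with $\det\phi_J\ne0$.

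The sum of $(\det\phi_J)^2$ over good $J$ is thus a positive continuous function of the orthonormal basis $(u_i)$. By compactness it is at least some $c_0>0$.

The numbers $\xi_i=\max(0,-\ln t_i)$ are nonnegative and nonincreasing. For good $J$, summation by parts gives $\sum_in_i(J)\xi_i\le\rho\sum_i\xi_i$. By the Cauchy–Binet formula,

$$\det K[T]=\sum_J(\det\phi_J)^2\prod_it_i^{n_i(J)}\ge c_0\,e^{-\rho\sum_i\xi_i}.$$

Hence $\Psi(T)\ge\ln c_0+\sum_i(st_i-s\ln t_i-\rho\xi_i)$. Because $s>\rho$, each summand is bounded below and tends to infinity as $t_i\to0$ or $t_i\to\infty$. ∎

**Lemma B.2.** *Let $P$ be admissible, and suppose $\sum_jB_j^\top B_j\preceq sI$. Put $Y=\sum_{j,l}(PP^\top)_{jl}B_jB_l^\top$ and $\bar Y=\mathbb EY=\sum_jB_jB_j^\top$. Then*

$$\mathbb E(Y-\bar Y)^2\preceq\frac{2s}r\,\bar Y.$$

*Proof.* Fix $x\in\mathbb R^D$ and apply admissibility to each coordinate of $Yx$. This gives

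$$\mathbb E\|(Y-\bar Y)x\|^2\le\frac2r\sum_{j,l}\|B_jB_l^\top x\|^2\le\frac{2s}r\sum_l\|B_l^\top x\|^2=\frac{2s}r\,x^\top\bar Yx.\qquad∎$$

### B.6 Proof of Theorem 4.1

The function $\operatorname{df}$ is monotone and concave on positive semidefinite matrices, and $\operatorname{df}(tK)\le t\operatorname{df}(K)$ for $t\ge1$. By eigenvalue interlacing, adding a positive semidefinite matrix of rank $h$ increases it by at most $h$.

**Upper bound.** For any $E$, we have $K_P=K_P[\Pi_E]+K_P[I-\Pi_E]$. The first term has rank at most $r\dim E$. The second has mean $K[I-\Pi_E]$. Jensen's inequality gives $\mathbb E\operatorname{df}(K_P)\le\operatorname{cut}(r)$.

**Lower bound.** Apply Lemma B.1 with $s=\varepsilon r/2$, and define $Y$ and $\bar Y$ as in Lemma B.2. Put

$$d=\operatorname{df}(K[T])=\operatorname{tr}\bar Y=s\operatorname{tr}(I-T).$$

With $C=(\lambda I+K[T])^{-1/2}$, we have $Y=CK_P[T]C$ and

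$$R:=C(\lambda I+K_P[T])C=I+Y-\bar Y\succ0.$$

Since $T\preceq I$, and since $R^{-1}\succeq2\theta I-\theta^2R$ for every real $\theta$,

$$\operatorname{df}(K_P)\ge\operatorname{df}(K_P[T])=\operatorname{tr}YR^{-1}\ge2\theta\operatorname{tr}Y-\theta^2\operatorname{tr}YR.$$

Lemma B.2 gives $\mathbb E\operatorname{tr}YR=d+\mathbb E\operatorname{tr}(Y-\bar Y)^2\le(1+\varepsilon)d$. Taking $\theta=1/(1+\varepsilon)$ yields

$$\mathbb E\operatorname{df}(K_P)\ge\frac d{1+\varepsilon}. \tag{8}$$

Let $E$ be spanned by the eigenvectors of $T$ with eigenvalue less than $1/(1+\varepsilon)$. Each contributes more than $\varepsilon/(1+\varepsilon)$ to $\operatorname{tr}(I-T)$, so

$$\dim E\le\frac{(1+\varepsilon)d}{\varepsilon s}.$$

Also $I-\Pi_E\preceq(1+\varepsilon)T$, so $\operatorname{df}(K[I-\Pi_E])\le(1+\varepsilon)d$. Since $\varepsilon^3r/2=\varepsilon^2s$,

$$\operatorname{cut}(\varepsilon^3r/2)\le\varepsilon(1+\varepsilon)d+(1+\varepsilon)d=(1+\varepsilon)^2d.$$

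Together with (8), this proves (3). The choice $\varepsilon=2^{1/3}$ gives the constant $(1+2^{1/3})^3<12$.

**Predictions.** Put $S_P=I+K_P/\lambda\succeq I$ and $S=\mathbb ES_P$. Then $H-H_P=S_P^{-1}-S^{-1}$, and

$$\mathbb E(H-H_P)^2\preceq\mathbb E\big[(S_P^{-1}-S^{-1})S_P(S_P^{-1}-S^{-1})\big]=\mathbb ES_P^{-1}-S^{-1}.$$

Taking traces gives $\mathbb E\|H_P-H\|^2\le\operatorname{df}(K)-\mathbb E\operatorname{df}(K_P)$. Now use (3) and $(1-\delta)(1+\varepsilon)^{-3}\ge1-\delta-3\varepsilon$. ∎

### B.7 Proof of Proposition 4.2

Write $X=[X_1,\dots,X_a]$ in column blocks. Up to the order of its rows, the refined matrix $X'$ is the vertical stack of these blocks.

**Item 1.** We have $X'P'=0$ exactly when $X(I_a\otimes P')=0$. Hence $r_*\le ar_*'$.

For the example, take the matrices with $X_j=e_jv^\top$, where $v\in\mathbb R^{b/a}$ and $e_j$ is the $j$th basis vector of $\mathbb R^N$. Split $P$ into row blocks $P_1,\dots,P_a$. Then $XP=0$ exactly when $v^\top[P_1,\dots,P_a]=0$, so $r_*=b/a^2$. On the other hand, $X'P'=0$ exactly when $v^\top P'=0$, so $r_*'=b/a$.

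**Item 2.** A subspace $E\subseteq\mathbb R^N$ gives the subspace $E^{\oplus a}\subseteq\mathbb R^{aN}$. It has $a$ times the dimension and leaves the same residual kernel. Hence $\operatorname{cut}'(r/a)\le\operatorname{cut}(r)$. Apply Theorem 4.1 at both granularities.

**Item 3.** In the original shape, this procedure is a projection $P\in\mathbb R^{b\times r}$ with one independent random sign in each row. The supports of its columns form a uniformly random partition into equal parts, independent of the signs.

The diagonal entries of $PP^\top$ equal $1$. Its entries above the diagonal are centered and uncorrelated, with variance at most $1/r$. Therefore

$$\operatorname{Var}\langle S,PP^\top\rangle\le\frac1r\sum_{j<l}(S_{jl}+S_{lj})^2\le\frac2r\|S\|^2.$$

So $P$ is admissible. By Theorem 4.1, both expectations lie between $\operatorname{cut}(r)/12$ and $\operatorname{cut}(r)$. ∎

### B.8 Proof of Theorem 4.3

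**Item 1.** Let $s>\rho$, and take $T$ from Lemma B.1 with $\lambda=0$. Lemma B.2 applies with $Y=Y_T$ and $\bar Y=I$. It gives $\omega(T)\le1+2s/r$. Let $s$ decrease to $\rho$.

For the lower bound, fix any $T\succ0$. Since $\mathbb EY_T=I$, we have $\omega(T)\ge1$. The matrix $Y_T$ represents the quadratic form $X\mapsto\|XP\|^2$ in an orthonormal basis of $T^{1/2}\mathcal V$, and this space has density $\rho$.

Let $Y_0$ be the compression of $Y_T$ to a densest subspace, of dimension $d_0$. Then $\operatorname{rank}Y_0\le rd_0/\rho$ and $\mathbb E\operatorname{tr}Y_0=d_0$. Hence

$$d_0\,\omega(T)\ge\mathbb E\operatorname{tr}Y_0^2\ge\frac{\rho}{rd_0}\,\mathbb E(\operatorname{tr}Y_0)^2\ge\frac{\rho d_0}r.$$

**Item 2.** Condition on $\Delta_t$. Put $z=\Phi(\Delta_t)$ and $u=\nabla\ell(z)$. The next output is $z^+=z-\eta K_P[T]u$, and

$$\mathbb E\|K_P[T]u\|^2\le\|K[T]\|_{\rm op}\,\omega(T)\,u^\top K[T]u.$$

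Smoothness and the choice of $\eta$ give

$$\mathbb E\,\ell(z^+)\le\ell(z)-\tfrac\eta2\,u^\top K[T]u.$$

Strong convexity gives $\|u\|^2\ge2\alpha(\ell(z)-\min\ell)$, and $\min\ell=\min\mathcal L$ because $\Phi$ is onto. So the expected gap contracts by the factor $1-\eta\alpha\lambda_{\min}(K[T])$, as claimed.

**Item 3.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent, centered, symmetric $D\times D$ matrices $X_i\preceq I$ with $\|\sum_i\mathbb EX_i^2\|_{\rm op}\le\sigma^2$, it states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big]\le D\exp\Big(-\frac{t^2/2}{\sigma^2+t/3}\Big).$$

Take $T$ from Lemma B.1 with $\lambda=0$. For Gaussian $P$, the matrix $Y_T$ is the average of $r$ independent positive semidefinite matrices $Y^{(i)}$ with mean $I$. Lemma B.2 at rank one gives $\mathbb E(I-Y^{(i)})^2\preceq2sI$.

Apply the inequality with $X_i=I-Y^{(i)}$, $\sigma^2=2sr$ and $t=r/2$. The probability that $Y_T\succeq\frac12I$ fails is at most $De^{-r/(16s+4/3)}$. ∎

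## C Related Works

### C.1 Rank in Low-Rank Fine-Tuning

Malladi et al. (2023) and Hao et al. (2024) use Johnson–Lindenstrauss arguments to obtain entrywise approximations at logarithmic rank. Such bounds do not determine when the projected kernel is invertible. Zeng and Lee (2024) bound the rank needed to represent a target network, and Jang et al. (2024) obtain rank of order $\sqrt D$ in the linearized regime. Nguyen-Chi et al. (2026) derive rank bounds from the subspaces visible through frozen layers, and Conangla Planes (2026) gives rank–error bounds for attention. Li et al. (2026) optimize the distribution of an unbiased low-rank projector. Theorems 3.2 and 3.4 give both upper and lower bounds for an arbitrary linearized task and an arbitrary reshape.

### C.2 Structured Sketches

VLoRP is a block-diagonal sketch with one repeated block. Eftekhari et al. (2015) prove restricted isometry bounds for such sketches in terms of coherence, and Srinivasa et al. (2020) analyze block-diagonal sketches for ridge regression. For unstructured sketches, precise spectral descriptions are known (Dereziński and Rebrova, 2022; LeJeune et al., 2022). Theorem 4.1 makes no coherence assumption and holds at rank one.

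### C.3 Spaces of Singular Matrices

The condition $r\ge\rho$ says that the linear family of maps $X\mapsto XP$ has full noncommutative rank. Ordinary rank is at least half of noncommutative rank (Fortin and Reutenauer, 2004). Iterating this fact gives $r_*=O(\lceil\rho\rceil\log 2D)$. Theorem 3.2 replaces that estimate by an exact extremal inequality.

The differentiation step in (4) is a form of an argument of Flanders (1962) and Amitsur (1965). The induction around it is modeled on proofs of the Kruskal–Katona theorem. To our knowledge, Lemma 3.3 is new for $r\ge2$. Exterior powers are a classical source of singular matrix spaces (Eisenbud and Harris, 1988; Derksen and Makam, 2018). The comparison $r_0\le r^\sharp\le2r_0$ in Appendix B.4 is the usual relation between generic and maximal rank (Blekherman and Teitler, 2015).

Theorem 4.1 can be read as a regularized analogue of the Fortin–Reutenauer theorem. It is also close in spirit to the noncommutative Khintchine inequalities for small exponents (Pisier and Ricard, 2017; Cadilhac, 2019).
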